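# A Gauss–Markov Theorem for Geodesic Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In geodesic mixed effects models, each subject follows a latent geodesic in a metric space and is seen at a few visits through random perturbation maps. For real-valued data, the Gauss–Markov theorem and Henderson's equations say how to combine the visits with the population trajectory. We ask what replaces these results for random objects, and answer the question for complete geodesic spaces of nonpositive curvature. For every visit schedule, noise level and target time, the worst-case risk of the best predictor lies between one and two times the variance of the best Euclidean linear predictor with *nonnegative* weights. Both constants are optimal. In particular, with one visit at each end of follow-up, the worst-case risk at every intermediate time is exactly the variance of a single observation. The upper bound comes from a construction that carries every nonnegative linear predictor over to the metric space, using only geodesic interpolation. No small-error, entropy or smoothness assumption is needed.

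KEY WORDS: Best linear unbiased prediction; Hadamard space; Inductive mean; Minimax risk; Perturbation map; Random objects.

## 1 Introduction

In a growing number of longitudinal studies, each visit yields a distribution, a covariance matrix or a tree. Such observations can be compared through a metric, but they cannot be added. Fréchet means and Fréchet regression (Petersen and Müller, 2019) describe their behavior at the population level. Much less is known about how accurately the trajectory of one subject can be recovered.

For scalar data this is classical (Henderson, 1975; Laird and Ware, 1982). Consider the model

$$Y_j=(1-t_j)\nu_0+t_j\nu_1+\varepsilon_j,\qquad j=1,\dots,m, \tag{1}$$

where the random endpoints $\nu_0,\nu_1$ are uncorrelated and have means $\zeta_0,\zeta_1$. The best linear unbiased predictor (BLUP) treats $\zeta_0$ and $\zeta_1$ as extra observations at times 0 and 1. Among all weighted averages that reproduce lines, it selects the one of least variance. Without the two extra observations it is the Gauss–Markov estimator.

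Bhattacharjee and Müller (2025) extended (1) to random objects, with a geodesic in place of the line and perturbation maps in place of additive errors. They recover each geodesic by inserting least squares weights into a weighted Fréchet mean, and their theory lets the errors tend to zero. This leaves a basic question open. *When the errors do not vanish, how should a subject's visits be combined, and what takes the place of the Gauss–Markov variance?*

The closest earlier results concern averaging in spaces of nonpositive curvature. Sturm (2003) proved the bound $\sigma^2/m$ for the inductive mean of identically distributed objects. Brunel and Serres (2025) allow different laws with a common mean, and Köstenberger and Stark (2025) study inductive means when the means differ. Schötz (2026) gives a sharp bound for weighted Fréchet means of independent objects with arbitrary laws. His target is the Fréchet mean of the mixture of these laws, which in general is not the desired point of the geodesic (Section 4.3). McCormack and Hoff (2022) study geodesic shrinkage without a time variable.

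Geodesic regression on manifolds was developed by Fletcher (2013). The risk bounds of Schötz (2022) for its local version require an entropy condition and exclude branching geodesics. Other hierarchical and random effects methods appear in Nava-Yazdani et al. (2021) and Matabuena and Cámara (2026). We know of no earlier result that determines the attainable risk for a given visit schedule.

Our answer departs from the Euclidean one in two ways. First, negative weights must be given up, because geodesics can branch and so cannot be extrapolated. Second, errors on the same side of the target time can still be made to add like independent errors, but the two sides may add as if they were perfectly correlated. We show that no predictor can avoid these two losses in general, and that there are no others.

Section 2 describes the model. Section 3 constructs the predictor and states the results. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

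## 2 Preliminaries and Model

### 2.1 Preliminaries on Hadamard spaces

Throughout, $(\mathcal M,d)$ is a separable Hadamard space, that is, a complete CAT(0) space. Any two points $x,y$ are joined by a unique constant speed geodesic, written $[x,y]_\lambda$, $\lambda\in[0,1]$. We use the standard inequalities (Sturm, 2003, Section 2)

$$d^2(z,[x,y]_\lambda)\le(1-\lambda)d^2(z,x)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(x,y), \tag{2}$$

$$d([x,y]_\lambda,[x',y']_\lambda)\le(1-\lambda)d(x,x')+\lambda d(y,y'). \tag{3}$$

A square integrable random object $Y$ has a unique Fréchet mean $\mu$, the minimizer of $z\mapsto\mathbb E d^2(z,Y)$. By Sturm (2003, Proposition 4.4),

$$\mathbb E d^2(z,Y)\ge \mathbb E d^2(\mu,Y)+d^2(z,\mu)\qquad\text{for all }z\in\mathcal M. \tag{4}$$

*Example 1: Distributions and matrices.* Univariate distributions with the 2-Wasserstein metric form a Hadamard space. So do positive definite matrices with the log-Euclidean or the affine-invariant metric.

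*Example 2: Trees.* The tree spaces of Billera et al. (2001) are Hadamard spaces. The smallest nontrivial one is the *tripod*, which consists of three half-lines with a common origin.

*Example 3: Glued spaces.* Gluing two Hadamard spaces along isometric closed convex subsets, identified with a set $C$, gives a Hadamard space. Both pieces embed isometrically, and points in different pieces are at distance

$$d(x,y)=\inf_{v\in C}\{d(x,v)+d(v,y)\}. \tag{5}$$

This is Reshetnyak's theorem (Bridson and Haefliger, 1999, I.5.24 and II.11.1).

### 2.2 Noisy geodesic trajectories

We consider one subject and condition on its covariates and visit times $0\le t_1\le\dots\le t_m\le1$. The latent trajectory is $\gamma(t)=[\nu_0,\nu_1]_t$, with square integrable random endpoints. Their Fréchet means $\zeta_0,\zeta_1$ are the fixed effects. As in Chen and Müller (2022) and Bhattacharjee and Müller (2025), the data are

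$$Y_j=\mathcal P_j(\gamma(t_j)),\qquad j=1,\dots,m.$$

Fix $\sigma\in(0,\infty)$ and $\tau_0,\tau_1,L\in(0,\infty]$. We make two assumptions.

**(A1)** The $\mathcal P_j:\mathcal M\to\mathcal M$ are i.i.d. jointly measurable random maps, independent of $(\nu_0,\nu_1)$. For every $x$, the Fréchet mean of $\mathcal P_j(x)$ is $x$, and $\mathbb E d^2(\mathcal P_j(x),x)\le\sigma^2$.

**(A2)** $\mathbb E d^2(\nu_k,\zeta_k)\le\tau_k^2$ for $k=0,1$, and $d(\nu_0,\nu_1)\le L$ almost surely.

The main case is $L=\infty$. A finite $L$ covers bounded spaces.

### 2.3 Prediction of the random effects

For $t\in[0,1]$, define the worst-case risk of the best predictor,

$$R(t)=\sup\ \inf_f\ \mathbb E\, d^2\big(f(Y_1,\dots,Y_m),\gamma(t)\big). \tag{6}$$

The supremum is over all $\mathcal M$ and all models satisfying (A1) and (A2). The measurable map $f$ may depend on the entire model. Our predictor will use only the fixed effects, the visit times and $\sigma,\tau_0,\tau_1,L$, so our bounds on $R(t)$ also hold for the corresponding minimax risk.

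As in Henderson's equations, put

$$(t_0,Y_0,\sigma_0)=(0,\zeta_0,\tau_0),\qquad (t_{m+1},Y_{m+1},\sigma_{m+1})=(1,\zeta_1,\tau_1),$$

and $\sigma_j=\sigma$ for $1\le j\le m$. Let $J=\{j:\sigma_j<\infty\}$. For a probability vector $w$ on $J$, write $t_w=\sum_jw_jt_j$. Our benchmark is

$$V(t)=\min\Big\{\sum_{j\in J}\sigma_j^2w_j^2+L^2(t_w-t)^2:\ w_j\ge0,\ \sum_{j\in J}w_j=1\Big\}. \tag{7}$$

For $L=\infty$, the second term stands for the constraint $t_w=t$, and $V(t)=\infty$ if it cannot be met. With $L=\infty$ and without the constraints $w_j\ge0$, formula (7) is the mean squared error of the BLUP in (1).

## 3 Estimation and theory

Given a probability vector $w$, we construct a substitute $\Phi_w(y)$ for the average $\sum_jw_jy_j$ of points $y_j\in\mathcal M$. Indices with zero weight are discarded. A *particle* is a triple $(p,s,x)$ of mass, time and position. Two particles merge by the rule

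$$(p,s,x)\oplus(q,u,y)=\Big(p+q,\ \frac{ps+qu}{p+q},\ [x,y]_{q/(p+q)}\Big).$$

If all remaining times are equal, merge the particles $(w_j,t_j,y_j)$ one at a time, starting with index $0$ or $m+1$ if it is present. Let $\Phi_w(y)$ be the final position. This is a weighted form of Sturm's inductive mean.

Otherwise both $J^-=\{j:t_j\le t_w\}$ and $J^+=\{j:t_j>t_w\}$ are nonempty. Let $W^\pm$ be their total weights, and put

$$a=\max_{j\in J^-}t_j,\qquad b=\min_{j\in J^+}t_j,\qquad \lambda=\frac{t_w-a}{b-a}.$$

The idea is to merge an observation only with a particle that is already at the same time. To bring a particle there, we move it toward a guide point that stands in for the unknown trajectory.

The *forward sweep* with guide $B\in\mathcal M$ runs through $J^-$ in increasing order, starting from the particle $(w_j,t_j,y_j)$ of the first index. If the current particle is $(p,s,x)$ and the next index is $j$, it takes two steps.

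**Step 1 (transport).** Merge with $(q,b,B)$, where $q=p(t_j-s)/(b-t_j)$. The time becomes $t_j$.

**Step 2 (update).** Merge with $(w_j,t_j,y_j)$.

Write the final particle as $(W^-+q^-,a,F^-(B))$, where $q^-$ is the total mass taken from the guide.

The *backward sweep* with guide $A$ runs through $J^+$ in decreasing order. Its transport step merges with $(q,a,A)$, where $q=p(s-t_j)/(t_j-a)$. Write its final particle as $(W^++q^+,b,F^+(A))$. All masses depend only on the weights and times.

Finally, each sweep supplies the guide for the other:

$$A=F^-(B),\qquad B=F^+(A),\qquad \Phi_w(y)=[A,B]_\lambda. \tag{8}$$

**Theorem 1.** *The map $F^-\circ F^+$ is a strict contraction, so (8) has a unique solution. For every probability vector $w$ the following hold.*

*(a) $d(\Phi_w(y),\Phi_w(y'))\le\sum_jw_jd(y_j,y_j')$ for all $y,y'$.*

*(b) If $y_j=\gamma(t_j)$ for a geodesic $\gamma$, then $\Phi_w(y)=\gamma(t_w)$. In a closed convex subset of a Hilbert space, $\Phi_w(y)=\sum_jw_jy_j$ for all $y$.*

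*(c) Under (A1) and (A2),*

$$\big\{\mathbb E\,d^2(\Phi_w(Y),\gamma(t_w))\big\}^{1/2}\le\Big(\sum_{t_j\le t_w}w_j^2\sigma_j^2\Big)^{1/2}+\Big(\sum_{t_j>t_w}w_j^2\sigma_j^2\Big)^{1/2}. \tag{9}$$

The bound does not involve the length of the geodesic, the dimension of the space or a lower curvature bound. Each iteration of the contraction uses at most $2|J|$ geodesic interpolations.

The proof requires no unbiasedness of $Y_0$ and $Y_{m+1}$. They may be any random objects such that $(\gamma,Y_0,Y_{m+1})$ is independent of the subject's perturbation maps and $\mathbb E d^2(Y_j,\gamma(t_j))\le\sigma_j^2$. Fixed effects estimated from other subjects are therefore allowed.

To show that $V(t)$ is also a lower bound, we use its dual form. Write $x_+=\max(x,0)$, and for an affine function $\ell$ with slope $\ell'$ put

$$Q(\ell)=\sum_{j\in J}\frac{\ell(t_j)_+^2}{\sigma_j^2}+\frac{(\ell')^2}{L^2}.$$

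**Lemma 1.** *If $L<\infty$, then $V(t)=\max\{\ell(t)^2/Q(\ell):\ \ell\text{ affine},\ \ell(t)>0\}$.*

The function $\ell_+$ describes the distance between two geodesics that coincide on one side of a branching time and separate linearly on the other. This observation leads to the main result.

**Theorem 2.** *For every visit schedule, all $\sigma,\tau_0,\tau_1$ and every $t\in[0,1]$,*

$$V(t)\le R(t)\le2V(t)\quad\text{if }L=\infty,\qquad\qquad V(t)\le R(t)\le3V(t)\quad\text{if }L<\infty.$$

*When $V(t)<\infty$, the predictor $\hat\gamma(t)=\Phi_w(Y)$, with $w$ the minimizer in (7), satisfies the upper bound in every model. If the supremum in (6) is restricted to the tripod, it is still at least $V(t)/e$.*

Whenever the Euclidean BLUP weights are nonnegative, their variance thus remains attainable up to a factor of two. Any further gain from negative weights is lost, and up to a constant it is already lost in the smallest tree space.

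The constant 1 is attained when all visits take place at time $t$ and $\tau_0=\tau_1=L=\infty$, since (9) then has only one nonzero term. One might expect independence of the errors to remove the factor 2 as well. It does not.

**Theorem 3.** *Let $m=2$, $t_1=0$, $t_2=1$ and $\tau_0=\tau_1=L=\infty$. Then*

$$R(t)=\sigma^2\qquad\text{for every }t\in(0,1),$$

*whereas $V(t)=\{(1-t)^2+t^2\}\sigma^2$. In particular, $R(1/2)=2V(1/2)$. The value $\sigma^2$ is approached on compact spaces made of finitely many flat trapezoids, with perturbations that take at most two values at each point.*

In the worst case, therefore, two independent unbiased errors do not average out at all, whichever predictor is used.

## 4 Illustrations

### 4.1 Dense designs

**Corollary 1.** *Let $t_j=j/(m+1)$, and fix $\sigma,\tau_0,\tau_1$ and $L<\infty$. Put $\delta=\min(t,1-t)$. As $m\to\infty$, the risk $R(t)$ has the order of*

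$$V(t)\sim\begin{cases}\{1+12(t-1/2)^2\}\,\sigma^2/m, & \delta\ge1/3,\\ 4\sigma^2/(9\delta m), & 0<\delta<1/3,\\ \tfrac13\,(6L\sigma^2/m)^{2/3}, & \delta=0.\end{cases}$$

On the middle third of follow-up this is the least squares variance. The endpoints, which serve as the random effects in the model, are the hardest points to recover. Their worst-case error is of order $m^{-1/3}$, against $m^{-1/2}$ at interior times. For tree data this favors reporting random effects at two interior reference times.

### 4.2 Sparse designs with dropout

Suppose that $t_m<1$, $\tau_1<\infty$ and $L=\infty$. The only probability vector with $t_w=1$ puts all its mass on $\zeta_1$. Theorems 1 and 2 then give exactly

$$R(1)=V(1)=\tau_1^2,$$

however small $\sigma$ is. In the worst case, the subject's own visits do not help to predict its final state. In model (1), by contrast, the error tends to zero with $\sigma$ as soon as there are two distinct visit times.

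### 4.3 Weighted Fréchet means for tree data

The map $\Phi_w$ cannot be replaced by the weighted Fréchet mean, even with equal weights. On the tripod, let $\gamma$ move at unit speed from leg 1 to leg 2, passing the origin at time $1/3$. Perturb each point of leg 1 by $\pm1/3$, with equal probabilities, along the line formed by legs 1 and 3. Leave all other points fixed. Then (A1) holds.

Take $t_j=j/(m+1)$ and $t=1/2$. Global Fréchet regression then returns the ordinary Fréchet mean of $Y_1,\dots,Y_m$. Let $\phi(y)$ be the distance from $y$ to the origin, with a plus sign on leg 2 and a minus sign elsewhere. At position $r$ on leg 2, the Fréchet objective is $m^{-1}\sum_j\{r-\phi(Y_j)\}^2$. Since $\mathbb E\phi(Y_j)=-1/3$ for $t_j<1/3$,

$$\frac1m\sum_j\phi(Y_j)\ \to\ -\frac19+\int_{1/3}^1\Big(s-\frac13\Big)ds=\frac19$$

in probability. The objective is geodesically convex, so an interior minimum on leg 2 is global. The estimate therefore converges to position $1/9$, while $\gamma(1/2)$ is at position $1/6$. With the same weights, $\Phi_w(Y)$ has mean squared error at most $2/(9m)$.

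## 5 Concluding remarks

Under nonpositive curvature, predicting a latent geodesic reduces to the scalar quadratic program (7). Its solution supplies the weights of a predictor, and its value determines the worst-case risk up to a factor of two, or three when a bound on the length is used. The program does not involve $\mathcal M$, so it can also be used to compare visit schedules before a metric is chosen.

Several questions remain. The constants 1 and 2 are optimal over all schedules, but we have not determined $R(t)/V(t)$ for each schedule, nor whether the constant 3 is optimal. The variance bounds are treated as given. Spheres and other positively curved spaces are not covered, since (2) and (3) fail there.

## A. Proofs

### A.1 Proof of Theorem 1

We treat the case of two sweeps. When all times are equal, the same arguments apply to a single sweep without transport steps.

*Contraction.* By (3),

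$$(p+q)\,d\big([x,y]_{q/(p+q)},[x',y']_{q/(p+q)}\big)\le p\,d(x,x')+q\,d(y,y'). \tag{10}$$

Apply this at each merge of the forward sweep. Showing the dependence on the data by a subscript, we obtain

$$(W^-+q^-)\,d\big(F_y^-(B),F_{y'}^-(B')\big)\le\sum_{j\in J^-}w_jd(y_j,y_j')+q^-d(B,B'). \tag{11}$$

The analogous bound holds for $F^+$. Since $W^\pm>0$, both maps are strict contractions in their guides, and Banach's theorem gives a unique solution of (8).

*Cancellation of the guide masses.* Merging preserves the sum of mass times time. Hence

$$(W^-+q^-)a=\sum_{J^-}w_jt_j+q^-b,\qquad (W^++q^+)b=\sum_{J^+}w_jt_j+q^+a. \tag{12}$$

Adding these equations gives

$$t_w=(W^-+q^--q^+)a+(W^++q^+-q^-)b.$$

The two coefficients sum to one and $a<b$, so they equal $1-\lambda$ and $\lambda$. Consequently, whenever real numbers $\alpha,\beta,e^-,e^+$ satisfy

$$(W^-+q^-)\alpha\le e^-+q^-\beta,\qquad (W^++q^+)\beta\le e^++q^+\alpha, \tag{13}$$

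adding the two inequalities yields

$$(1-\lambda)\alpha+\lambda\beta\le e^-+e^+. \tag{14}$$

*Part (a).* Let $(A,B)$ and $(A',B')$ solve (8) for $y$ and $y'$. By (11), the inequalities (13) hold with $\alpha=d(A,A')$, $\beta=d(B,B')$ and $e^\pm=\sum_{J^\pm}w_jd(y_j,y_j')$. Now use (14) and (3).

*Part (b).* If two particles have positions $\gamma(s)$ and $\gamma(u)$ at their respective times $s$ and $u$, the merged particle also lies on $\gamma$ at its own time. Thus $(\gamma(a),\gamma(b))$ solves (8), which proves the first claim. In a Hilbert space, positions obey the same linear rule as times. So (12) holds with $A,B,y_j$ in place of $a,b,t_j$, and adding gives $(1-\lambda)A+\lambda B=\sum_jw_jy_j$.

*Part (c).* We compare the actual sweeps with sweeps guided by the true trajectory. Put

$$e^-=(W^-+q^-)\,d\big(F_Y^-(\gamma(b)),\gamma(a)\big),\qquad e^+=(W^++q^+)\,d\big(F_Y^+(\gamma(a)),\gamma(b)\big).$$

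By the triangle inequality and (11), the inequalities (13) hold with $\alpha=d(A,\gamma(a))$ and $\beta=d(B,\gamma(b))$. Thus, for every realization,

$$d(\Phi_w(Y),\gamma(t_w))\le e^-+e^+. \tag{15}$$

In the forward sweep with guide $\gamma(b)$, assign to the current particle $(p,s,S)$ the error $p\,d(S,\gamma(s))$. If $j$ is the first index, the initial error has second moment at most $w_j^2\sigma_j^2$. By (10), a transport step does not increase the error, because the guide has error zero.

Consider an update of $(p,t_j,S)$ by $(w_j,t_j,Y_j)$, with new position $S'$. Index 0 can only come first and $m+1\notin J^-$, so $1\le j\le m$. With $x=\gamma(t_j)$, inequality (2) gives

$$(p+w_j)^2d^2(S',x)\le p(p+w_j)d^2(S,x)+w_j(p+w_j)d^2(Y_j,x)-pw_jd^2(S,Y_j).$$

Let $\mathbb E_j$ denote expectation given $\gamma$ and the observations already used in this sweep. These determine $S$ and $x$, and $\mathcal P_j$ is independent of them. By (A1) and (4),

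$$\mathbb E_jd^2(S,Y_j)\ge\mathbb E_jd^2(Y_j,x)+d^2(S,x).$$

Substituting this into the previous display gives

$$\mathbb E_j\big[(p+w_j)^2d^2(S',x)\big]\le p^2d^2(S,x)+w_j^2\sigma^2.$$

This one-step estimate is the weighted form of the step in Sturm's (2003) law of large numbers. By induction, $\mathbb E(e^-)^2\le\sum_{J^-}w_j^2\sigma_j^2$, and likewise for $e^+$. Minkowski's inequality and (15) give (9). ∎

### A.2 Proof of Lemma 1

For a probability vector $w$ and an affine function $\ell$, the Cauchy–Schwarz inequality gives

$$\ell(t)\le\sum_jw_j\ell(t_j)_++\ell'\cdot(t-t_w)\le\Big\{\sum_j\sigma_j^2w_j^2+L^2(t-t_w)^2\Big\}^{1/2}Q(\ell)^{1/2}.$$

Hence $\ell(t)^2/Q(\ell)\le V(t)$ whenever $\ell(t)>0$.

Now let $w$ minimize (7). By the first-order conditions on the simplex, there is a constant $c$ such that $\sigma_j^2w_j\ge c+L^2(t-t_w)t_j$ for all $j$, with equality if $w_j>0$. For $\ell(s)=c+L^2(t-t_w)s$ this says that $\sigma_j^2w_j=\ell(t_j)_+$. It follows that $Q(\ell)=V(t)$ and

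$$\ell(t)=\sum_jw_j\ell(t_j)+\ell'\cdot(t-t_w)=V(t)>0.$$

So this $\ell$ attains the bound. ∎

### A.3 Proof of Theorem 2

*Upper bounds.* If $L=\infty$, then $t_w=t$, and the square of the right side of (9) is at most $2V(t)$. If $L<\infty$, add $d(\gamma(t_w),\gamma(t))\le L|t_w-t|$ to (9). The three resulting terms have squares summing to $V(t)$, so the square of their sum is at most $3V(t)$.

*Reduction for the lower bounds.* As $L\to\infty$ the model classes increase. By compactness of the simplex, $V(t)$ increases to its value for $L=\infty$. We may therefore assume $L<\infty$.

We argue in the spirit of the hardest subfamily method (Donoho, 1994). By Lemma 1 and continuity, it suffices to bound the risk below by $\ell(t)^2/Q(\ell)$ for each nonconstant $\ell$ with $\ell(t)>0$. After rescaling $\ell$, and reversing time if necessary, $\ell(s)=s-u$ with $u<t$. Define

$$\mathcal I=\sigma^{-2}\sum_{j=1}^m(t_j-u)_+^2,\qquad v^{-2}=L^{-2}+\tau_0^{-2}(-u)_+^2+\tau_1^{-2}(1-u)_+^2,$$

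so that $Q(\ell)=\mathcal I+v^{-2}$.

*The model.* Let $\mathcal M$ be $\mathbb R^N$ with a half-line glued at the origin, and let $\theta$ be uniform on the sphere of radius $v$. For $s\ge u$ put $\gamma(s)=(s-u)\theta$. For $s\le u$ let $\gamma(s)$ be the point of the half-line at distance $v(u-s)$ from the origin. On $[0,1]$ this is a geodesic of length $v\le L$. The perturbation adds $N(0,\sigma^2I_N/N)$ noise to points of $\mathbb R^N$ and fixes all other points.

Collapsing the half-line to the origin does not increase distances to points of $\mathbb R^N$. Hence laws on $\mathbb R^N$ have their usual means as Fréchet means, and predictors of $\gamma(t)$ may be taken to lie in $\mathbb R^N$. In particular (A1) holds. So does (A2), since $\nu_k$ has Fréchet variance $v^2(k-u)_+^2\le\tau_k^2$.

*The Bayes risk.* If $\mathcal I=0$, the data are independent of $\theta$, and the risk is $(t-u)^2v^2$ as required, for every $N$. Otherwise

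$$X=\frac{\sum_{j}(t_j-u)Y_j}{\sum_{j}(t_j-u)^2}\ \sim\ N\big(\theta,\,I_N/(N\mathcal I)\big)$$

is sufficient for $\theta$, where both sums run over the visits with $t_j>u$. By rotational symmetry, $\mathbb E(\theta\mid X)$ is a multiple of $X$. The Bayes risk for $\theta$ is therefore at least

$$\mathbb E\big\{v^2-\langle\theta,X\rangle^2/\|X\|^2\big\}.$$

Let $N\to\infty$, as in Pinsker (1980). Then $\langle\theta,X\rangle\to v^2$ and $\|X\|^2\to v^2+1/\mathcal I$ in probability. By bounded convergence, the last display tends to $1/(\mathcal I+v^{-2})=1/Q(\ell)$. Since $\gamma(t)=\ell(t)\theta$, we conclude that $R(t)\ge\ell(t)^2/Q(\ell)$.

*The tripod.* This is the case $N=1$. Use the smaller speed $v_1=Q(\ell)^{-1/2}\le v$, so that $\theta=\pm v_1$ and $v_1^2\mathcal I\le1$. Let $p_\pm$ be the two densities of $X$. By the Cauchy–Schwarz inequality, the Bayes risk for $\theta$ is

$$v_1^2\int\frac{2p_+p_-}{p_++p_-}\ \ge\ v_1^2\Big(\int\sqrt{p_+p_-}\Big)^2=v_1^2e^{-v_1^2\mathcal I}\ \ge\ \frac1{e\,Q(\ell)}.$$

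Multiplying by $\ell(t)^2$ completes the proof. ∎

### A.4 Proof of Theorem 3

The bound $R(t)\le\sigma^2$ is (9) with $w=(1-t,t)$. For the converse we build a space in which each endpoint ranges over the vertices of a long path. The point $\gamma(t)$ will be essentially determined by the parity of these vertices, and the noise will hide the parity.

*The space.* Fix an even integer $N$. All limits below are taken as $H\to\infty$ with $N$ and $t$ fixed. In the plane let $E=\{0\}\times[-1,1]$, and for $0\le i\le N+1$ put

$$h_i=tH+\frac{5i^2}{tH},\qquad x_i=\big(-h_i,(-1)^i\big).$$

Let $\Delta_i$ be the convex hull of $E$ and $x_i$. For $0\le i\le N$, let $D_i$ be the convex hull of $E$, $x_i$ and $x_{i+1}$, and let $y_i\in D_i$ be the midpoint of $x_i$ and $x_{i+1}$.

Take disjoint copies of the trapezoids $D_i$. For $i=1,\dots,N$ in turn, glue $D_i$ to the space built so far along the triangle $\Delta_i\subset D_{i-1}$. Build a second complex in the same way from

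$$h_i'=(1-t)H+\frac{5i^2}{(1-t)H},\qquad x_i'=\big(h_i',(-1)^i\big),$$

with midpoints $y_i'$. Glue the two complexes along $E$. By Example 3, the result $\mathcal M$ is a compact Hadamard space in which every trapezoid embeds isometrically.

*Claim: for large $H$ and $1\le i\le N$, the point $x_i$ lies on the geodesic from $y_{i-1}$ to $y_i$.* By (5),

$$d(y_{i-1},y_i)=\min_{z\in\Delta_i}\big\{\|y_{i-1}-z\|+\|z-y_i\|\big\}.$$

The function being minimized is convex. Its gradient at $x_i$ is $-(u_-+u_+)$, where $u_\pm$ is the planar unit vector from $x_i$ toward $x_{i\pm1}$. So the minimum is attained at $x_i$ provided that $\langle u_-+u_+,z-x_i\rangle\le0$ at the other two vertices $z=(0,s)$, $s\in\{-1,1\}$, of $\Delta_i$.

Now $\|x_{i\pm1}-x_i\|\to2$, and

$$\langle x_{i\pm1}-x_i,\,z-x_i\rangle=-h_i(h_{i\pm1}-h_i)+2\{1-(-1)^is\}\ \to\ -5(1\pm2i)+2\{1-(-1)^is\}.$$

Therefore

$$\langle u_-+u_+,z-x_i\rangle\ \to\ -5+2\{1-(-1)^is\}\le-1.$$

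This proves the claim. The same argument applies to the second complex.

*The perturbation.* For $1\le i\le N$, let $\mathcal P(x_i)=y_{i-1}$ with probability $d(x_i,y_i)/d(y_{i-1},y_i)$, and $\mathcal P(x_i)=y_i$ otherwise. By the claim, this law has Fréchet mean $x_i$. Both probabilities tend to $1/2$, and the variance tends to 1. Define $\mathcal P(x_i')$ in the same way, and let $\mathcal P$ fix all other points.

*The random geodesic.* Let $(\nu_0,\nu_1)=(x_i,x_k')$, where $(i,k)$ is uniform on the $N^2/2$ pairs in $\{1,\dots,N\}^2$ of equal parity. By (5), the geodesic between these points crosses $E$ at $(0,(-1)^i)$ and has length $h_i+h_k'$. The distance from $\gamma(t)$ to the crossing point is

$$|t(h_i+h_k')-h_i|=|th_k'-(1-t)h_i|\to0.$$

Hence the distance between the targets $\gamma(t)$ of an even pair and of an odd pair tends to 2.

*The risk.* Consider an outcome $(Y_1,Y_2)=(y_p,y_q')$ with $1\le p,q\le N-1$. The set $\{p,p+1\}\times\{q,q+1\}$ contains exactly one even pair and one odd pair. Each occurs jointly with this outcome with probability tending to $(2/N^2)(1/4)$.

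If $z_0,z_1$ are the two corresponding targets, any predicted value $z$ satisfies

$$d^2(z,z_0)+d^2(z,z_1)\ge\tfrac12d^2(z_0,z_1)\to2.$$

Summing over the $(N-1)^2$ outcomes gives

$$\liminf_{H\to\infty}\ \inf_f\ \mathbb E\,d^2\big(f(Y_1,Y_2),\gamma(t)\big)\ge(1-1/N)^2.$$

Rescale the metric so that the largest perturbation variance equals $\sigma^2$. The scale factor tends to $\sigma$, so $R(t)\ge(1-1/N)^2\sigma^2$. Let $N\to\infty$. ∎

### A.5 Proof of Corollary 1

By time reversal we may assume $t\le1/2$. For $t>0$ take

$$\ell(s)=\begin{cases}1+12(t-1/2)(s-1/2), & t\ge1/3,\\ 2(3t-s)/(9t^2), & t<1/3.\end{cases}$$

In both cases $\ell_+$ is a probability density on $[0,1]$ with mean $t$, so $\int\ell_+^2=\int\ell_+\ell=\ell(t)$. Lemma 1 and Riemann sums give $V(t)\ge(1+o(1))\sigma^2\ell(t)/m$. Conversely, take $w_j\propto\ell(t_j)_+$ on the visits and no weight on the fixed effects. Then $t_w-t=O(1/m)$ and $m\sum_jw_j^2\to\ell(t)$, which gives the matching upper bound.

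For $t=0$, take $\ell(s)=h-s$ with $h^3=6\sigma^2/(mL^2)$. Then $Q(\ell)\to3/L^2$, so $V(0)\ge(1+o(1))L^2h^2/3$. The corresponding weights give

$$V(0)\le(1+o(1))\Big(\frac{4\sigma^2}{3mh}+\frac{L^2h^2}{9}\Big)=(1+o(1))\frac{L^2h^2}{3}.$$

The statement about $R(t)$ follows from Theorem 2. ∎
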